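# AN AUCTION ALGORITHM WITH A NEARLY LINEAR NUMBER OF ROUNDS FOR TRANSPORTATION PROBLEMS WITH SUBSTITUTES VALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The auction algorithm of Bertsekas and Castañon solves the linear transportation problem exactly, using bids and prices that travel only along arcs. We give an auction of this local kind for a much wider problem, in which each source has an arbitrary integer-valued strong substitutes valuation of its whole shipment. For a feasible problem with $M$ sinks, it finds an optimal integer solution in $O(M)$ synchronous rounds, up to a factor polylogarithmic in the number of arcs and the magnitude of the data. Each message is one number of logarithmic length. The algorithm is deterministic when the optimum is unique, and otherwise succeeds with high probability. In the worst case $M-1$ rounds are necessary. The upper bound extends to totally unimodular demand types, which allow complements, with an extra factor equal to the largest number of sinks in an elementary change of demand. Only communication is counted.

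## 1. Introduction

This paper presents a distributed auction for transportation problems in which the value of a shipment need not be a sum over arcs. Sinks post prices, sources reply with quantities, and no node hears from anyone but its neighbors. The main question is how many such exchanges are needed to reach an exact optimum.

Bertsekas and Castañon [5] treat the linear problem with $N$ sources, $M$ sinks and integer data. They prove that their auction terminates on feasible problems, and that its result is optimal if the bidding tolerance satisfies $\epsilon<1/\min\{M,N\}$. Their proof gives no bound on the number of iterations, though they announce a cubic sequential bound for a scaled implementation. Synchronous cost scaling [12] takes a number of rounds quadratic in the number of nodes for each value of $\epsilon$.

The sequential complexity of the linear problem is now nearly settled [7,28]. For distributed computation with short messages, the best published bound we know on general networks is that of de Vos [27]. With polynomially bounded data, his randomized interior point method takes $n^{1/2+o(1)}(\sqrt n+D)$ rounds on a network with $n$ nodes and diameter $D$.

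The natural setting for auctions is wider than the linear one. It is the class of strong substitutes valuations, also called $M^\natural$-concave, which are the multi-unit form of gross substitutes [16,19,24]. The class includes all matroid constraints on a source's shipment. Since there are doubly exponentially many matroids [18], such a valuation cannot in general be sent to a central node or replaced by a small flow network. Algorithms for minimum cost flow therefore do not apply.

The classical auctions for this class [3,16] take a number of steps that can grow linearly with the values. The cutting plane method of Paes Leme and Wong [20] needs only about $M$ aggregate demand queries, but it has a central auctioneer. Run on the network in the direct way, each query spreads $M$ prices and gathers $M$ totals, which takes about $M^2$ rounds in all. We know of no better earlier bound.

Our main result (proposition 7) is as follows. Suppose the problem is feasible and has $A$ arcs, that quantities are bounded by $U$, and that values are integers bounded by $C$. Suppose also that the valuations have a common totally unimodular demand type whose vectors have at most $k$ nonzero entries; $k=2$ for strong substitutes. If the nodes know these parameters, then with probability at least $1-\sigma$ the auction finds an optimal integer solution in

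$$O\big(kM\,\log^3(2AU)\,\log(2AUC/\sigma)\big)$$

rounds, with messages of $O(\log(2AUC/\sigma))$ bits. It also finds prices that certify optimality. Randomness is used only to break ties between optimal solutions. For bounded $k$, the number of rounds is optimal up to the logarithms. In the linear case $M$ can be replaced by $\min\{M,N\}$, so the bound also improves on [27] for transportation problems on general networks.

Several ingredients come from elsewhere. The basic iteration is a diagonally scaled primal-dual method of Chambolle–Pock type [6,21]. Scaling a price step by the flow through a node is inspired by area convexity [23] and its use for optimal transport [15]. Our step sizes follow the largest displacement seen so far, as in [14], and our proximal term resembles that of [11]. Restarted first-order methods for linear programs are studied in [1,8,13]. The $\ell_1$ term in our restarts plays the same role as the penalty in Ekeland's principle [10]. We use $\epsilon$-scaling as in [5], and break ties as in [17].

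Section 2 defines the problem and extends the optimality threshold of [5] to it. Section 3 describes and analyzes the bidding, and section 4 proves the main result. Section 5 treats inequality constraints, where approximate prices can be found in fewer rounds. Section 6 gives the lower bound.

## 2. Transportation problems with nonseparable valuations

Each source $i=1,\ldots,N$ is joined by arcs to a nonempty set $A(i)$ of sinks. Each sink $j=1,\ldots,M$ has at least one arc and an integer demand $\beta_j$. The number of arcs is $A$.

Source $i$ chooses a shipment $x_i$ from a finite set $X_i\subset\mathbb Z^M$, whose members vanish outside $A(i)$. The shipment has an integer value $v_i(x_i)$. The problem is

$$\text{maximize}\quad V(x)=\sum_i v_i(x_i)\qquad\text{subject to}\quad \sum_i x_i=\beta,\quad x_i\in X_i. \tag{P}$$

We assume throughout that (P) is feasible. Let $U$ and $C$ be positive integers with $|x_{ij}|\le U$ and $|v_i(x_i)|\le C$ for all $x_i\in X_i$.

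Let $P_i$ be the convex hull of $X_i$, and let $\bar v_i$ be the least concave function on $P_i$ that majorizes $v_i$. The *demand set* of source $i$ at prices $q\in\mathbb R^M$ is

$$F_i(q)=\arg\max_{x_i\in P_i}\{\bar v_i(x_i)-q\cdot x_i\}.$$

It is a polytope with vertices in $X_i$. Every point of $P_i$ lies in some demand set. The following assumption is in force throughout.

ASSUMPTION U

(a) $X_i$ is the set of integer points of $P_i$, and $\bar v_i=v_i$ on $X_i$.

(b) There is a totally unimodular matrix $H$, with $M$ rows and at most $k\le M$ nonzero entries per column, such that every edge of every demand set is parallel to a column of $H$.

In the language of [4], the valuations are concave and share a demand type given by a totally unimodular matrix. By (a), we may drop the bar from $\bar v_i$. We may also assume that the columns of $H$ include the unit vectors $\mathbf 1_j$ and are closed under negation.

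We use two standard consequences of total unimodularity [22]:

- If a vector $g$ is a combination of linearly independent columns, then the coefficients have absolute value at most $\|g\|_1$, and they are integers if $g$ is integral.
- A minimal dependent set of columns has a dependency with coefficients $\pm1$.

The assumption holds in the following cases.

1. *The linear problem of [5].* Here $X_i$ consists of the nonnegative integer vectors on $A(i)$ whose sum is the supply $\alpha_i$, and $v_i(x_i)=\sum_ja_{ij}x_{ij}$. The edge directions are $\mathbf 1_j-\mathbf 1_{j'}$.

2. *Strong substitutes.* These valuations satisfy (a), and their edge directions are $\mathbf 1_j$ and $\mathbf 1_j-\mathbf 1_{j'}$ [4,19,24]. Thus $k\le2$.

3. *Some complements.* In the model of [25], sinks form two groups, with substitutes within a group and complements across groups; again $k\le2$. For another example, let each source ship a common amount to at most $k$ consecutive sinks, with a concave value for that amount. Then $H$ is an interval matrix, up to signs.

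Computation proceeds in synchronous *rounds*. In a round, each node may send one message along each of its arcs. Source $i$ knows $X_i$ and $v_i$, sink $j$ knows $\beta_j$, and all nodes know $M,A,U,C,k$. The nodes need no identifiers and need not know $H$. Work done inside a node is not counted. At the end, each source outputs its shipment.

An *allocation* is a point $x$ of $P=\prod_iP_i$, viewed as a vector with one coordinate per arc. For any such vector $z$, write $Jz=\sum_i z_i$. The *excess* of $x$ is $E(x)=Jx-\beta$, and $x$ is *feasible* if $E(x)=0$.

We say that $x$ and a price vector $p$ satisfy *$\epsilon$-complementary slackness* ($\epsilon$-CS) if there are vectors $q_i$ with

$$x_i\in F_i(q_i),\qquad \|q_i-p\|_\infty\le\epsilon,\qquad i=1,\ldots,N. \tag{1}$$

For the linear problem, this is the condition of [5] with tolerance $2\epsilon$. We call $p$ *$\epsilon$-clearing* if it satisfies $\epsilon$-CS with some feasible allocation.

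PROPOSITION 1

(a) For $x_i\in P_i$, the set $\{q\mid x_i\in F_i(q)\}$ is defined by inequalities $r\cdot q\ge s$, where $r$ is a column of $H$ and $s$ is an integer with $|s|\le2C$.

(b) This set contains a point with $\|q\|_\infty\le2MC$. Hence $v_i$ is $2MC$-Lipschitz on $P_i$ in the $\ell_1$ norm.

(c) If $x_i\in F_i(q)$ and $x_i'\in F_i(q')$, then $x_i-x_i'$ is a nonnegative combination of columns $r$ with $r\cdot(q-q')\le0$.

*Proof*

(a) The bounded faces of the hypograph of $v_i$ are the graphs of $v_i$ over the demand sets. Let $F$ be the smallest demand set containing $x_i$. Then $x_i\in F_i(q)$ if and only if $F\subset F_i(q)$.

Fix a vertex $a$ of $F$. Each bounded edge of the hypograph at $(a,v_i(a))$ projects to a segment leaving $a$ in the direction of a column $r$. The segment has integer endpoints, so it contains $a+r$. A vertex is optimal exactly when no edge leaving it improves the objective. Thus $a\in F_i(q)$ if and only if

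$$r\cdot q\ge v_i(a+r)-v_i(a)$$

for all these $r$. Further, $F\subset F_i(q)$ if and only if, in addition, equality holds for the edges that lie in $F$. Each equality is a pair of inequalities of the required form.

(b) The polyhedron in (a) is nonempty. A minimal face of it contains a point obtained by solving a nonsingular square subsystem and setting the other coordinates to zero. The inverse of that subsystem has entries $0,\pm1$, which gives the bound. Such a point is a supergradient of $v_i$ at $x_i$, and the Lipschitz bound follows.

(c) Put $d=q-q'$, and let $\mathcal K$ be the cone generated by the columns with $r\cdot d\le0$. Suppose $z,z'$ lie in one demand set $F$, and $z$ minimizes the inner product with $d$ over $F$. Take a vertex $a$ of the minimizing face. Then $z-a$ is a combination of columns orthogonal to $d$. Also, $z'-a$ is a nonnegative combination of the edge directions of $F$ at $a$, all of which have $r\cdot d\ge0$. Hence $z-z'\in\mathcal K$. By symmetry, the same holds if instead $z'$ maximizes the inner product with $d$.

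Choose $0=t_0<\cdots<t_m=1$ so that $F_i(q'+td)$ is constant on each interval $(t_{l-1},t_l)$, and pick a point $z_l$ in that constant set. Then $z_l$ minimizes the inner product with $d$ over $F_i(q'+t_{l-1}d)$, and maximizes it over $F_i(q'+t_ld)$. So all consecutive differences in the sequence $x_i',z_1,\ldots,z_m,x_i$ lie in $\mathcal K$. Q.E.D.

The next proposition is a form of the unimodularity theorem of [4,9]. We prove the version that we need.

PROPOSITION 2

Let $x_i\in F_i(q_i)$ for all $i$. Then $x$ is a convex combination of integer allocations in $\prod_iF_i(q_i)$, in which the infeasible ones have total weight at most $\|E(x)\|_1$.

*Proof*

The allocation $x$ lies in the polytope

$$\Pi=\Big\{z\in\prod_iF_i(q_i)\ \Big|\ \lfloor E_j(x)\rfloor\le E_j(z)\le\lceil E_j(x)\rceil\ \text{ for all } j\Big\}.$$

Let $z$ be a vertex of $\Pi$. For each $i$, take the smallest face of $F_i(q_i)$ containing $z_i$. Choose a vertex $a_i$ of this face, and a basis of its direction space consisting of columns of $H$. Let $I$ be the set of $j$ for which $E_j(z)$ is not an integer.

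The chosen columns, together with the $\mathbf 1_j$ for $j\in I$, are linearly independent. Otherwise $z$ could be moved both ways along a nonzero direction within $\Pi$. The vector

$$\sum_i(z_i-a_i)-\sum_{j\in I}E_j(z)\mathbf 1_j=\beta-\sum_ia_i+\sum_{j\notin I}E_j(z)\mathbf 1_j$$

is integral. Its coefficients in these columns are therefore integers, and so $z$ is integral.

Now write $x$ as a convex combination of vertices of $\Pi$. No $E_j$ takes both signs on $\Pi$, so $\|E\|_1$ is affine there. It is at least 1 at each infeasible vertex, which gives the bound on the weight. Q.E.D.

We can now extend proposition 4 of [5].

PROPOSITION 3

If a feasible integer allocation $x$ satisfies $\epsilon$-CS with some $p$, and $\epsilon<1/(k(M+1))$, then $x$ is optimal for (P).

*Proof*

Collect the inequalities of proposition 1(a) for $x_1,\ldots,x_N$. If they have a common solution $q$, then every $x_i$ maximizes $v_i(x_i)-q\cdot x_i$. Summing over $i$ shows that $x$ is optimal.

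Otherwise, by Farkas' lemma, there are multipliers $\mu\ge0$ with $\sum\mu r=0$ and $\sum\mu s>0$. We may take $\mu$ on an extreme ray of the cone $\{\mu\ge0\mid\sum\mu r=0\}$. Its support is then a minimal dependent set of at most $M+1$ columns, and its nonzero entries can be taken to be 1. On this support, $\sum r=0$ and $\sum s\ge1$.

By (1), each of these inequalities gives $r\cdot p\ge s-k\epsilon$. Adding them yields $0\ge1-(M+1)k\epsilon$, a contradiction. Q.E.D.

## 3. The bidding algorithm

The bidding is organized in *sessions*. A session consists of $L$ *stages*, and a stage consists of $T$ *iterations*. The input of a session is a price vector $p$, a tolerance $\epsilon$ that is an integer power of 2, and a positive integer $\kappa$. We set

$$L=13+\lceil\log_2(\kappa AU^2)\rceil,\qquad T=360\kappa L^2,\qquad \omega=2^{-L},$$

$$\eta=\frac{\epsilon}{12L},\qquad R=3\kappa\epsilon=36\kappa L\eta,\qquad K=6R. \tag{2}$$

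During the session, the posted prices have the form $p+y$ with $y\in Y=[-R,R]^M$. Define

$$\Lambda(x,y)=-V(x)+(p+y)\cdot E(x).$$

THE ITERATIONS OF A STAGE

A stage has a reference allocation $f$ and a coefficient $\delta\in[0,\epsilon]$. Put

$$\psi_i(x_i)=-v_i(x_i)+p\cdot x_i+\delta\|x_i-f_i\|_1 .$$

The stage starts from $x^0=f$ and $y^0=0$. We write $z^t=x^t-f$ for the displacement. Each arc has a *bid size* $w_{ij}^t$, initially $\omega$, which grows to record the largest displacement on that arc. Iteration $t=0,\ldots,T-1$ has two phases, each taking one round.

BIDDING PHASE

Each sink $j$ posts the price $p_j+y_j^t$. Each source $i$ then does the following.

For $j\in A(i)$, let $\Theta^t_{ij}$ be a convex function with derivative

$$(\Theta^t_{ij})'(s)=\int_{z_{ij}^t}^{s}\frac{da}{\max\{w_{ij}^t,|a|\}}. \tag{3}$$

Choose $x_i^{t+1}\in P_i$ to minimize

$$\psi_i(x_i)+y^t\cdot x_i+K\sum_{j\in A(i)}\Theta_{ij}^t(x_{ij}-f_{ij}). \tag{4}$$

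PRICING PHASE

Each source $i$ sends its bid $x_{ij}^{t+1}$ to each sink $j\in A(i)$. Both ends of the arc set

$$w_{ij}^{t+1}=\max\{w_{ij}^t,|z_{ij}^{t+1}|\}.$$

Each sink $j$ computes its *depth* and its extrapolated excess,

$$D_j^{t+1}=\sum_iw_{ij}^{t+1},\qquad h_j^t=2E_j(x^{t+1})-E_j(x^t).$$

It sets $y_j^{t+1}$ to the point of $[-R,R]$ nearest to $y_j^t+Kh_j^t/D_j^{t+1}$.

The output of the stage is the pair of averages

$$\bar x=\frac1T\sum_{t=1}^Tx^t,\qquad \bar y=\frac1T\sum_{t=1}^Ty^t.$$

A sink whose bids have moved little thus changes its price quickly, however large its demand may be.

FINITE PRECISION

Write $\theta_{ij}^t=(\Theta_{ij}^t)'(z_{ij}^{t+1})$. The analysis uses the two minimizations only through the following inequalities, for all $\xi_i\in P_i$ and $u_j\in[-R,R]$, with $\tau=\eta\omega$:

$$\psi_i(x_i^{t+1})-\psi_i(\xi_i)+\sum_{j\in A(i)}(y_j^t+K\theta_{ij}^t)(x_{ij}^{t+1}-\xi_{ij})\le\tau, \tag{5}$$

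$$\Big(h_j^t-\frac{D_j^{t+1}}K(y_j^{t+1}-y_j^t)\Big)(u_j-y_j^{t+1})\le\tau. \tag{6}$$

With $\tau=0$, these are the optimality conditions of the exact steps.

Let $\Gamma\ge2$ be a common bound on $A,U,C,\kappa,\epsilon,1/\epsilon$ and $\|p\|_\infty$. By proposition 1(b) and (3), the left sides of (5) and (6) are $\Gamma^{O(1)}$-Lipschitz in $x_i^{t+1}$ and $y_j^{t+1}$, respectively. Also $1/\tau\le\Gamma^{O(1)}$.

Choose a sufficiently large power of two $Q=\Gamma^{O(1)}$, so that in particular $QR$ is an integer. A source writes its exact minimizer as a convex combination of at most $M+1$ points of $X_i$. It rounds the weights to nonnegative multiples of $1/Q$ with sum 1. A sink rounds its exact value to a multiple of $1/Q$ in $[-R,R]$. The rounded points satisfy (5) and (6).

From now on, the iterates are these rounded points, and $w$, $D$, $h$ and $\theta$ are computed from them. The averages are multiples of $1/(QT)$. If the entries of $p$ are such multiples as well, every message has $O(\log\Gamma)$ bits.

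PROPOSITION 4

Let $\gamma=3A\eta\omega$. For all $\xi\in P$ and $u\in Y$, the output of a stage satisfies

$$\Lambda(\bar x,u)-\Lambda(\xi,\bar y)+\delta\|\bar x-f\|_1\le(\delta+\eta)\|\xi-f\|_1+\gamma. \tag{7}$$

*Proof*

We first consider one arc and omit its indices. Since $|z^t|\le w^t$, formula (3) gives

$$\theta^t=\frac{z^{t+1}}{w^{t+1}}-\frac{z^t}{w^t}+\operatorname{sign}(z^{t+1})\ln\frac{w^{t+1}}{w^t}.$$

As $z^0=0$ and $w^T\le2U$, it follows that

$$\Big|\sum_{t=0}^{T-1}\theta^t\Big|\le1+\ln(2U/\omega). \tag{8}$$

We also claim that

$$-\theta^tz^{t+1}\le\frac{(z^t)^2}{2w^t}-\frac{(z^{t+1})^2}{2w^{t+1}}-\frac{(z^{t+1}-z^t)^2}{2w^{t+1}}-\frac{w^{t+1}-w^t}2. \tag{9}$$

If $w^{t+1}=w^t$, this is an identity. Otherwise, by symmetry, we may assume $z^{t+1}=w^{t+1}=\rho w^t$ with $\rho>1$. Write $z^t=aw^t$, where $|a|\le1$. The right side of (9) minus the left side, divided by $w^t$, equals

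$$\frac{a^2(\rho-1)}{2\rho}-a(\rho-1)+\rho\ln\rho-\frac{\rho-1}2 .$$

This expression is decreasing in $a$ on $[-1,1]$. For $a=1$, it vanishes at $\rho=1$, and its derivative in $\rho$ is $\ln\rho-(1-\rho^{-2})/2\ge0$. This proves (9).

Now fix $\xi$ and $u$. Put $z=\xi-f$ and $\Psi(x)=\sum_i\psi_i(x_i)$, and define

$$g_t=\Psi(x^{t+1})+u\cdot E(x^{t+1})-\Psi(\xi)-y^{t+1}\cdot E(\xi),$$

$$m_t=(y^t-u)\cdot J(z^t-z).$$

Let $\Delta z=z^{t+1}-z^t$ and $\Delta y=y^{t+1}-y^t$. Using $h^t=E(x^{t+1})+J\Delta z$, we obtain the identity

$$g_t=\big[\Psi(x^{t+1})-\Psi(\xi)+y^t\cdot J(z^{t+1}-z)\big]+(u-y^{t+1})\cdot h^t+\Delta y\cdot J\Delta z+m_{t+1}-m_t. \tag{10}$$

By (5), the bracket is at most

$$K\sum_{ij}\theta_{ij}^t(z_{ij}-z_{ij}^{t+1})+N\tau.$$

By (6), the second term is at most

$$\sum_j\frac{D_j^{t+1}}{2K}\big[(u_j-y_j^t)^2-(u_j-y_j^{t+1})^2-(\Delta y_j)^2\big]+M\tau. \tag{11}$$

The third term satisfies

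$$\Delta y\cdot J\Delta z\le\sum_{ij}\frac{K(\Delta z_{ij})^2}{2w_{ij}^{t+1}}+\sum_j\frac{D_j^{t+1}(\Delta y_j)^2}{2K},$$

so it is cancelled by the corresponding negative terms in (9) and (11).

We sum (10) over $t$. The first two terms on the right of (9) telescope to a nonpositive number. The depths are nondecreasing, so the remaining squares in (11) contribute at most

$$\sum_j\frac{4R^2D_j^T}{2K}=\frac R3\|w^T\|_1.$$

Since $|z_{ij}^T|\le w_{ij}^T$, we also have $m_T-m_0\le2R\|w^T\|_1+3R\|z\|_1$. With (8) and $K=6R$, we conclude that

$$\sum_tg_t\le R\big(9+6\ln(2U/\omega)\big)\|z\|_1-3R\big(\|w^T\|_1-A\omega\big)+\frac{7R}3\|w^T\|_1+T(M+N)\tau .$$

The total coefficient of $\|w^T\|_1$ is negative, so the growth of the bid sizes costs nothing. Since $2U\le2^L$ and $L\ge13$, we have $9+6\ln(2U/\omega)\le10L$. Moreover $10LR=T\eta$ and $M+N\le2A$. Therefore

$$\frac1T\sum_tg_t\le\eta\|z\|_1+3A\eta\omega .$$

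Finally, $\Psi$ is convex, and

$$\Psi(x)+y\cdot E(x)=\Lambda(x,y)+\delta\|x-f\|_1+p\cdot\beta.$$

Passing to the averages gives (7). Q.E.D.

THE STAGES OF A SESSION

At the start of a session, the sinks post $p$. Each source chooses a vertex $f_i$ of $F_i(p)$ and reports its coordinates along the corresponding arcs.

For $l=1,\ldots,L$, the nodes run a stage with reference $f$ and $\delta=(5l-1)\eta$, and then replace $f$ by $\bar x$. The output of the session is the final $f$, together with $p^+=p+\bar y$, where $\bar y$ comes from the last stage. A session takes $2LT+2=O(\kappa L^3)$ rounds.

PROPOSITION 5

Suppose that

$$y\cdot E(x)\le\frac R2\|E(x)\|_1 \tag{12}$$

whenever $y\in Y$ and $x$ satisfies $(\epsilon/2)$-CS with $p+y$. Then the output $f$ differs by less than $1/2$, in every coordinate, from a convex combination of feasible integer allocations, each of which satisfies $(\epsilon/2)$-CS with $p^+$. In particular, $p^+$ is $(\epsilon/2)$-clearing.

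*Proof*

Call a pair $(f,y)\in P\times Y$ *$(\lambda,G)$-stable* if

$$\Lambda(f,u)-\Lambda(\xi,y)\le\lambda\|\xi-f\|_1+G\qquad\text{for all }\xi\in P,\ u\in Y. \tag{13}$$

The initial $f$ minimizes $\Lambda(\cdot,0)$. Feasibility of (P) gives $\|E(f)\|_1\le2AU$. Hence $(f,0)$ is $(0,2RAU)$-stable.

Suppose $(f,y)$ is $(\lambda,G)$-stable, and run a stage with $\delta=\lambda+4\eta$. Let $\Phi(x)=\max_{u\in Y}\Lambda(x,u)$. Apply (7) with $\xi=f$, and then (13) with $\xi=\bar x$. This gives

$$\Phi(\bar x)+\delta\|\bar x-f\|_1\le\Phi(f)+\gamma\le\Phi(\bar x)+\lambda\|\bar x-f\|_1+G+\gamma .$$

Thus $\eta\|\bar x-f\|_1\le(G+\gamma)/4$. By (7) and the triangle inequality,

$$\Lambda(\bar x,u)-\Lambda(\xi,\bar y)\le(\delta+\eta)\|\xi-\bar x\|_1+\eta\|\bar x-f\|_1+\gamma .$$

So $(\bar x,\bar y)$ is $(\lambda+5\eta,\ G/4+5\gamma/4)$-stable.

Let $(f,y)$ now denote the output of the last stage. By induction it is $(5L\eta,G)$-stable, where, using (2) and $L\le2^L$,

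$$G=4^{-L}\cdot2RAU+\frac{5\gamma}3\le77\kappa AU\eta\,2^{-L}\le\frac{\eta}{32U}. \tag{14}$$

Let $x$ minimize $\Lambda(\xi,y)+(5L+1)\eta\|\xi-f\|_1$ over $\xi\in P$. Comparing $x$ with $f$, and using (13) with $u=y$, we get

$$\|x-f\|_1\le G/\eta. \tag{15}$$

The optimality condition for $x$ provides vectors $d_i$ with

$$x_i\in F_i(p+y+d_i),\qquad \|d_i\|_\infty\le(5L+1)\eta\le\epsilon/2.$$

Hence (12) applies to $x$ and $y$.

Taking $\xi=f$ in (13) gives $R\|E(f)\|_1-y\cdot E(f)\le G$. The left side is $2R$-Lipschitz in $f$. By (12) and (15),

$$\frac R2\|E(x)\|_1\le R\|E(x)\|_1-y\cdot E(x)\le G+\frac{2RG}\eta .$$

Since $\eta\le R$, it follows that $\|E(x)\|_1\le6G/\eta\le3/(16U)$.

Apply proposition 2 to $x$. All integer allocations in the resulting combination satisfy $(\epsilon/2)$-CS with $p^+$. The infeasible ones have total weight at most $3/(16U)<1$. Removing them and rescaling the other weights changes each coordinate by at most $2U\cdot3/(16U)=3/8$. By (14) and (15), the new combination differs from $f$ by at most $3/8+1/32<1/2$ in each coordinate. Q.E.D.

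## 4. The auction algorithm for the transportation problem

We now show that (12) holds with $\kappa$ of order $kM$. This is the step that determines the number of rounds.

PROPOSITION 6

If $p$ is $\epsilon$-clearing and $\kappa=kM$, then the hypothesis of proposition 5 holds.

*Proof*

Let $x'$ be feasible, with $x_i'\in F_i(q_i')$ and $\|q_i'-p\|_\infty\le\epsilon$. Let $x_i\in F_i(q_i)$ with $\|q_i-p-y\|_\infty\le\epsilon/2$. Then $\|q_i-q_i'-y\|_\infty\le3\epsilon/2$.

By proposition 1(c), $E(x)=\sum_i(x_i-x_i')$ is a nonnegative combination of columns $r$ that satisfy $r\cdot y\le3k\epsilon/2$. By Carathéodory's theorem, we may take these columns to be linearly independent. There are then at most $M$ of them, and each coefficient is at most $\|E(x)\|_1$. Hence

$$y\cdot E(x)\le\frac{3kM\epsilon}2\|E(x)\|_1=\frac R2\|E(x)\|_1 .$$

Q.E.D.

The *auction algorithm* starts with $p=0$, and with $\epsilon$ equal to the least power of two that is at least $2MC$. It repeatedly runs a session with $\kappa=kM$, replaces $p$ by $p^+$, and halves $\epsilon$. It stops as soon as $\epsilon<1/(k(M+1))$. Each source then rounds the coordinates of its last $f_i$ to the nearest integers.

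The *randomized auction algorithm* has a parameter $\sigma\in(0,1)$. Put

$$B=\lceil2AU/\sigma\rceil,\qquad S=4kAUB.$$

Each source draws independent uniform integers $b_{ij}\in\{1,\ldots,B\}$ for its arcs. The nodes run the auction algorithm on the valuations $Sv_i(x_i)+b_i\cdot x_i$, with $C$ replaced by $SC+AUB$. They divide the final prices by $S$.

PROPOSITION 7 (main result)

Let (P) be feasible and satisfy assumption U.

(a) If (P) has a unique optimal solution, the auction algorithm finds it deterministically in

$$O\big(kM\log^3(2AU)\log(2MC)\big)$$

rounds, with messages of $O(\log(2AUC))$ bits.

(b) Whether or not the optimum is unique, the randomized auction algorithm finds an optimal solution with probability at least $1-\sigma$. It takes

$$O\big(kM\log^3(2AU)\log(2AUC/\sigma)\big)$$

rounds, with messages of $O(\log(2AUC/\sigma))$ bits.

In (a), and on the successful event in (b), the solution and the final prices satisfy $\epsilon$-CS for some $\epsilon<1/(k(M+1))$.

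*Proof*

(a) Apply proposition 1(b) to the shipments of any feasible allocation. This shows that the initial $p$ is $\epsilon$-clearing. By propositions 5 and 6, this remains true after each session and the halving that follows it.

Consider the last session. By proposition 3, all the feasible integer allocations provided by proposition 5 are optimal. They therefore all equal the unique optimum, and rounding $f$ recovers it. The assertion about $\epsilon$-CS also follows.

There are $O(\log(2MC))$ sessions, each of $O(kML^3)$ rounds. Since $k\le M\le A$, we have $L=O(\log(2AU))$.

The sum of the radii $R$ over all sessions is $O(kM^2C)$, and this bounds $\|p\|_\infty$. So a single $\Gamma=(2AUC)^{O(1)}$ and a single $Q$ serve for all sessions. The prices remain multiples of $1/(QT)$, which gives the message length.

(b) Multiplying a valuation by $S$ and adding a linear function leaves its family of demand sets unchanged. Thus assumption U still holds. Since $S>2AUB$, the optimal solutions of the new problem are those optimal solutions of (P) that maximize $b\cdot x$.

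Fix all the random numbers except $b_{ij}$. The maximum of $b\cdot x$ over the optimal solutions of (P) is a convex piecewise linear function of $b_{ij}$. Its slopes are integers in $[-U,U]$, so it has at most $2U$ breakpoints. If two maximizers differ on arc $(i,j)$, then $b_{ij}$ is a breakpoint. By a union bound, the new optimum is unique with probability at least $1-2AU/B\ge1-\sigma$. Part (a) then applies.

For the original valuations, the solution and the rescaled prices satisfy complementary slackness with tolerance less than

$$\frac{1+B}S\le\frac1{2kAU}\le\frac1{k(M+1)}.$$

Q.E.D.

In the linear problem, sources and sinks can exchange roles. If $U$ bounds both supplies and demands, proposition 7 therefore holds there with $\min\{M,N\}$ in place of $kM$. In that case (4) is a separable convex problem with a single equality constraint.

## 5. The auction algorithm for inequality constrained problems

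Suppose that shipments are nonnegative, and that the constraints are $\sum_ix_{ij}\le\beta_j$. Attach to each sink $j$ a *disposal source*, which can ship any integer amount from $0$ to $\beta_j$ to that sink, at value zero. The sink simulates this source itself.

The result is a problem of the form (P), and assumption U is preserved. So proposition 7 applies, with $A$ and $U$ referring to the enlarged problem. Inequality constraints on supplies are simply part of the sets $X_i$.

When marginal values are bounded, approximate prices can be found in a number of rounds that depends only logarithmically on the size of the network.

PROPOSITION 8

In the enlarged problem, suppose there is $c\ge1$ such that, whenever $x_i\in X_i$ and $x_{ij}>0$,

$$x_i-\mathbf 1_j\in X_i\qquad\text{and}\qquad v_i(x_i)-v_i(x_i-\mathbf 1_j)\le c .$$

Let $\epsilon\le c$ be an integer power of 2. Then a single session with $p=0$ and $\kappa=\lceil c/\epsilon\rceil$ satisfies the conclusion of proposition 5. It is deterministic and takes

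$$O\big((c/\epsilon)\log^3(2AUc/\epsilon)\big)$$

rounds.

*Proof*

Let $x$ satisfy $(\epsilon/2)$-CS with $y$. If $y_j>c+\epsilon/2$, no source demands a shipment with a positive $j$th coordinate, so $E_j(x)\le0$. If $y_j<-\epsilon/2$, the disposal source ships $\beta_j$, so $E_j(x)\ge0$. In every case,

$$y_jE_j(x)\le(c+\epsilon/2)|E_j(x)|.$$

Since $R/2=3\kappa\epsilon/2\ge c+\epsilon/2$, inequality (12) holds. The session takes $O(\kappa L^3)$ rounds. Q.E.D.

For comparison, the round bounds of the approximate auctions for matching [2] and weighted matroid intersection [26] are quadratic in the inverse accuracy. Their guarantees are of a different kind. They return integer solutions with a relative error bound, whereas proposition 8 returns prices and a fractional allocation.

## 6. A lower bound

The factor $M$ in proposition 7 cannot be avoided, by the usual argument that information travels only one arc per round.

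PROPOSITION 9

Let $N\ge M\ge2$. Consider an algorithm that, with probability greater than $1/2$, solves each linear transportation problem with $N$ sources, $M$ sinks, unit supplies, values in $\{-1,0,1\}$ and a unique optimum. Its worst-case number of rounds is at least $M-1$, even with identifiers and messages of unlimited length.

*Proof*

For $i=1,\ldots,M$, join source $i$ to sinks $i$ and $i+1$, taken modulo $M$. Join each remaining source to sink 1 only. Let $\beta_1=N-M+1$, and let all other demands be 1. All values are zero except $a_{11}$, which is either $1$ or $-1$.

There are exactly two feasible integer solutions, given by the two perfect matchings of the cycle. The sign of $a_{11}$ determines which one is optimal, and every source on the cycle ships differently in the two.

Some source on the cycle is at distance $2\lfloor M/2\rfloor\ge M-1$ from source 1. After fewer than $M-1$ rounds, its output has the same distribution for both signs. For one of the signs, it is correct with probability at most $1/2$. Q.E.D.

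## 7. Conclusions

Local bidding can solve the transportation problem exactly even when the values are not linear or separable. For all strong substitutes valuations, it does so in a number of rounds that is within a polylogarithmic factor of the worst-case optimum.

The result has several limits. It counts rounds and message lengths, and does not bound the work a source spends on the convex problem (4). It depends logarithmically on the data, and it uses randomization to choose among several optimal solutions. We do not know whether the factor $k$ is necessary when $k$ is large. The constants in (2) were chosen to keep the proofs short, and the method has not been tested numerically.
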